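# The Optimal Error of Multi-tile In-memory Training on Analog Devices with Limited Conductance States

Claude

*Autonomous unpublished manuscript*

**Abstract.** Analog in-memory accelerators store weights in cells that have few conductance states and respond asymmetrically to pulses. Li et al. combine $N+1$ tiles with gains $1,\gamma,\dots,\gamma^N$. For strongly convex objectives they obtain a mean squared error floor $O(\gamma^{2N/3})$, on a time scale of $\gamma^{-2N}$ gradient evaluations. We lower the floor to $O(\gamma^{2N})$, with the same fixed gains and no digital memory per weight. After $T$ evaluations our error is
$$O\big(1/T+\sqrt{\gamma^N/T}+N^6\gamma^{2N}\big).$$
For cells with $1/\gamma$ levels, we prove that the new floor is optimal and that the finite-time bound is optimal apart from the factor $N^6$. Training at the rate of digital SGD therefore takes asymptotically twice as many tiles as storing its result.

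## 1 Introduction

Analog in-memory computing (AIMC) multiplies matrices by vectors inside the crossbar arrays that hold them, which avoids most data movement. Training on such hardware means finding
$$W^*:=\arg\min_{W\in\mathbb R^D}f(W)\tag{1}$$
from stochastic gradients, when the $D$ weights can be changed only by electrical pulses. A typical ReRAM cell offers about four bits, and the effect of a pulse depends on its polarity and on the state of the cell.

Li, Wu, Liu, Gokmen and Chen [1] address this by evaluating gradients at the *composite weight*
$$\overline W=\sum_{n=0}^N\gamma^nW^{(n)},\qquad 0<\gamma<1,$$
where each $W^{(n)}$ is an analog tile. Their main result [1, Theorem 3 and Corollary 1] is that multi-timescale residual learning satisfies
$$\limsup_{t\to\infty}\mathbb E\|\overline W_t-W^*\|^2=O\big(\gamma^{2N/3}(\sigma\Delta w_{\min})^{2/3}\big).\tag{2}$$
Here $\sigma^2$ bounds the gradient variance and $\Delta w_{\min}$ is the nominal pulse size. Each constant-factor contraction in their analysis takes order $\gamma^{-2N}$ gradient evaluations.

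### 1.1 Main results

The squared resolution of the finest tile has order $\gamma^{2N}$. Thus (2) certifies only a third of the stored digits.

**Q1)** *Can training reach the full resolution of the tiles?*

With a digital accumulator for every weight, one could simply average the noise away. Without one, the same cells must hold both the weight and the evidence for changing it. We show that the floor $O(\gamma^{2N})$ is still attainable, with a constant independent of $\sigma$.

**Q2)** *What is the best error for given numbers of tiles and samples?*

There are three regimes. For $T=\gamma^{-\beta N}$ and cells with $1/\gamma$ levels, the optimal error is $\gamma^{(e(\beta)+o(1))N}$, where
$$e(\beta)=\min\Big\{\beta,\ \frac{1+\beta}2,\ 2\Big\}.$$

| Gradient evaluations | Bound of [1] | This paper (optimal order) |
|---|---|---|
| $\gamma^{-2N/3}$ | first outer loop unfinished | $\gamma^{2N/3}$ |
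| $\gamma^{-N}$ | first outer loop unfinished | $\gamma^{N}$ |
| $\gamma^{-2N}$ | $\gamma^{2N/3}$ at best | $\gamma^{3N/2}$ |
| unlimited | $\gamma^{2N/3}$ | $\gamma^{2N}$ |

**Our contributions.**

- **C1)** We give an algorithm that attains these rates on devices with unknown, asymmetric and noisy pulse responses (Theorem 2 and Corollary 1). It needs no symmetric point and no assumption that its trajectory avoids saturation.
- **C2)** We prove a matching lower bound for all algorithms that update each weight from its own cells and its own gradient entry (Theorem 1).
- **C3)** The algorithm in C1 verifies its writes, which that of [1] does not. We also attain the floor $O(\gamma^{2N})$ with open-loop writes, provided each tile has enough range to hold the preceding residual (Theorem 3).

### 1.2 Related works

**Gradient-based training on AIMC hardware.** Pulsed SGD [2] and Tiki-Taka [3] were analyzed under asymmetric updates in [4, 5]. Later work obtains a $\tilde O(1/T)$ rate when increments can be arbitrarily small [6], tracks an unknown symmetric point with a digital buffer [7], and scales training through digital accumulation [8]. We know of no earlier improvement of the exponent in (2).

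**Low-precision computing.** Song et al. [9] program a known value by letting each array correct the error of the previous ones. Lemma 1 is their scheme. Bit centering [10] also refines a grid in stages, but keeps a high-precision offset.

**Inference with finite memory.** Time-invariant machines with $S$ states estimate a coin's bias with squared error $\Theta(1/S)$ [11]. Cover [12] showed that a clock makes four states enough for arbitrarily reliable testing, and Lemma 2(ii) adapts his run test. Braverman, Garg and Zamir [13] found that small-memory testing of a bias $\varepsilon$ has a threshold at about $\varepsilon^{-3}$ samples. Lemma 2(i) provides this cubic cost in the form that training needs, with dependent and unbounded inputs. Gaussian mean estimation under a state budget is treated in [14]. Our lower bound uses the mass-movement argument that Paterson et al. [15] devised for the maximum overhang problem.

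**Contribution relative to prior works.** We keep the composite weight of [1] and replace its update rule. The lower bound in [1] concerns Analog SGD on one tile, whereas ours covers a class of algorithms on any number of tiles. The middle regime comes from a feature of optimization: a gradient may reveal the last digits of $W^*$ only when evaluated near $W^*$, and few configurations of the tiles lie there.

## 2 Training Dynamics with Limited Conductance States

Throughout, $\log$ has base 2, and $C,c>0$ are absolute constants that may change between occurrences.

**Asymmetric pulse update.** Each cell has a value $w\in[-\tau,\tau]$. There are constants $0<\Delta\le\tau$ and $q\in(0,1]$ such that:

- a positive pulse raises $w$ by an amount in $[0,\Delta]$, and by at least $q\Delta$ if $w<\tau-\Delta/2$;
- a negative pulse lowers $w$ by an amount in $[0,\Delta]$, and by at least $q\Delta$ if $w>-\tau+\Delta/2$.

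The amounts are otherwise unknown and may be random. By compactness, this covers the response factors $q_\pm$ of [1] on $[-\tau,\tau]$, which are continuous and positive away from saturation, with $\Delta=\Delta w_{\min}\max q_\pm$. We write
$$s:=2\tau/\Delta,\qquad h:=\gamma^N\Delta$$
for the number of states and the resolution. Our upper bounds assume $\gamma\ge1/s$, so that the range of each tile covers one step of the previous tile.

An *$s$-level cell* is one whose entire state is one of $s$ values. An example is the *uniform device*, which has $s$ levels spaced $\Delta$ apart, centered at zero, and moves one level per pulse.

**In-memory algorithms.** At step $t$, a stochastic gradient $g_t$ is evaluated at $\overline W_t$. For each $i$, a controller sees $g_{t,i}$ and may read and pulse the $N+1$ cells of weight $i$. It may use the step index, fresh random coins, and a shared random schedule that is independent of the data. It retains nothing between steps except what is in the cells. The recursions analyzed in [1] belong to this class.

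**Lemma 1 (Residual programming).** *If $\gamma\ge1/s$, a composite weight can be brought within $h/2$ of any $y\in[-\tau,\tau]$, using at most $\lceil s/q\rceil$ pulses per cell.*

The next theorem limits every in-memory algorithm. It refers to the standard assumptions of Section 4, with strong convexity $\mu$, smoothness $L$ and $\nu:=\sigma/\mu$.

**Theorem 1 (Lower bound for multi-tile training).** *Let $L\ge3\mu$ and $h_*:=2\tau s^{-(N+1)}$. For every $T\ge1$ and every in-memory algorithm on $N+1$ tiles of $s$-level cells, some instance satisfying Assumptions 1–3 has*
$$\mathbb E\|\overline W_T-W^*\|^2\ \ge\ cD\min\Big\{\tau^2,\ \frac{\nu^2}T+\sqrt{\frac{h_*\nu^3}T}+h_*^2\Big\}.$$
*This remains true if each entry of $\overline W_t$ is an arbitrary time-dependent function of its cells.*

Note that $h_*=h$ when $\gamma=1/s$. Lemma 1 is proved in Appendix A and Theorem 1 in Appendix B.

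## 3 Multi-tile Learning with Residual Working Memory

### 3.1 Formulation

While a weight is being learned at scale $\delta$, its digits below $\delta$ are not yet needed. We use them as working memory.

Stage $j=1,\dots,J$ has scale $\delta=\delta_j:=2^{-j}\tau$. It maintains a point $x\in\delta\mathbb Z^D\cap[-\tau,\tau]^D$, and the first stage starts from $x=0$. Each coordinate also has a working state $e_i\in\{0,\dots,\omega-1\}$, where $\omega\le\delta/(4\sqrt Dh)$. The pair $(x_i,e_i)$ is stored by using Lemma 1 to program
$$y_i=\begin{cases}x_i+2he_i,&x_i\le0,\\x_i-2he_i,&x_i>0.\end{cases}$$
These targets lie in $[-\tau,\tau]$ and are at least $2h$ apart. Reading the composite weight therefore recovers $(x_i,e_i)$ exactly. Moreover,
$$\|\overline W-x\|\le\delta.\tag{3}$$

### 3.2 Multi-tile gradient-based update

A *sign test with gap $\theta$ and error $\eta$* reads a fixed number of real inputs, each with conditional variance at most $\sigma^2$ given the past. If all conditional means are at least $\theta$, it answers $+$ with probability at least $1-\eta$. If all are at most $-\theta$, it answers $-$ with that probability. It has *$w$ states* if it stores one of $w$ values between inputs. Like a controller, it may use the clock, coins and the schedule.

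A stage depends on parameters $\rho\ge1$ and $\bar q\in(0,1]$. The main algorithm takes $(\rho,\bar q)=(2,1)$. Put $\kappa=L/\mu$, let $\Gamma$ be the least power of two that is at least $14\rho\sqrt{\kappa D/\bar q}$, and set
$$\theta=L\delta,\qquad R=\big\lceil(4\kappa/\bar q)\ln(2\rho^2)\big\rceil.$$
A stage consists of $R$ rounds. In each round, all coordinates do the following in parallel.

1. Start with the integer interval $[-\Gamma,\Gamma]$.
2. Repeat $\log(2\Gamma)$ times: run a sign test with gap $\theta$ on the inputs $g_{t,i}-m\theta$, where $m$ is the midpoint of the interval. Keep the upper half on answer $+$ and the lower half otherwise.
3. Let $p_i$ be the final left endpoint. Replace $x_i$ by $x_i-\delta p_i$, clipped to $[-\tau,\tau]$.

The clock determines the length of the interval, so only its left endpoint is stored. A test with $w$ states thus needs $\omega=2\Gamma w$ working states. No pulses are sent after the last stage.

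### 3.3 An open-loop implementation

Write verification can be avoided by dedicating tiles to separate roles. Stage $m=0,\dots,n$ uses $\delta=\gamma^m\Delta$ and $(\rho,\bar q)=(s,q)$, and the current point is $x=\sum_{m\le n}\gamma^mW^{(m)}$. Step 3 sends $|p_i|$ pulses of polarity $-\operatorname{sign}p_i$ to tile $m$, without reading that tile.

The last $k=\lceil\log\omega\rceil$ tiles hold the working state, one bit per cell. A bit is read as the sign of the cell. It is written by a fixed burst of $\lceil s/q\rceil$ pulses, which forces that sign from any starting value. All tiles still contribute to $\overline W$.

## 4 Convergence Theory

**Assumption 1 (Unbiasedness and bounded variance).** Given the past, $g_t$ has mean $\nabla f(\overline W_t)$, and each of its entries has variance at most $\sigma^2$.

**Assumption 2 (Smoothness and strong convexity).** The objective $f$ is $L$-smooth and $\mu$-strongly convex.

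**Assumption 3 (Representable optimum).** $\|W^*\|_\infty\le\tau$.

The first two are implied by the corresponding assumptions of [1]. The third replaces their bound on the whole trajectory. Write $\varphi(x)=f(x)-f(W^*)$. Our analysis rests on two lemmas, both proved in Appendix A.

**Lemma 2 (Sign tests).** *Let $\eta\in(0,1/2]$, $a=1+\sigma/\theta$ and $l=\log(2/\eta)$.*

*(i) For every integer $w\ge Cl\log^3(2a)$, there is a sign test with $w$ states that reads at most $C(la^2+l^2a^3/w)$ inputs.*

*(ii) There is a sign test with four states whose length depends only on $a$ and $\eta$.*

**Lemma 3 (Descent with inexact pulses).** *Let $p\in\mathbb Z^D$ satisfy $\|L\delta p-\nabla f(x)\|_\infty\le3L\delta$. Suppose $x_i^+=x_i-\operatorname{sign}(p_i)d_i$, where*
$$\min\big\{\bar q\delta|p_i|,\ \big(\operatorname{sign}(p_i)(x_i-W_i^*)\big)_+\big\}\le d_i\le\delta|p_i|.\tag{4}$$
*Then $\varphi(x^+)\le\big(1-\frac{\bar q}{4\kappa}\big)\varphi(x)+12LD\delta^2$.*

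**Theorem 2 (Convergence of multi-tile training).** *Suppose Assumptions 1–3 hold and $\gamma\ge1/s$. Put $\Lambda=\log(2\kappa D)$ and $\hat h=\kappa D\gamma^N\Delta$. For every $T\ge C\kappa\Lambda^2\log^2(2\tau/h)$, the parameters of the main algorithm can be chosen so that, for all $t\ge T$,*
$$\mathbb E\|\overline W_t-W^*\|^2\le C\kappa\Lambda^2D\Big[\frac{\nu^2}T+\sqrt{\frac{\hat h\nu^3}T}+\hat h^2\log^6\Big(2+\frac\nu h\Big)\Big].$$

The condition on $T$ is only quadratic in $N$. The loss from $h$ to $\hat h$ is recovered by adding $\lceil\log_{1/\gamma}(\kappa D)\rceil$ tiles.

**Corollary 1 (Optimality gap).** *Suppose Assumptions 1–3 hold and $\gamma\ge1/s$.*

*(i) With four-state tests, the algorithm achieves*
$$\limsup_{t\to\infty}\mathbb E\|\overline W_t-W^*\|^2\le C(\kappa D)^3\,\gamma^{2N}\Delta^2 .$$

*(ii) Take the uniform device with $\gamma=1/s$. Fix $s,\tau,D,\mu$, $L\ge3\mu$, $\sigma>0$ and $\beta>0$, and let $T=\lceil\gamma^{-\beta N}\rceil$. As $N\to\infty$, the minimax error of in-memory algorithms is*

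- *$\Theta(\gamma^{\beta N})$ if $\beta\le1$;*
- *$\Theta(\gamma^{(1+\beta)N/2})$ if $1\le\beta<3$;*
- *between $\Omega(\gamma^{2N})$ and $O(N^6\gamma^{2N})$ if $\beta\ge3$.*

*Its infimum over all horizons is $\Theta(\gamma^{2N})$.*

In particular, the digital rate $O(1/T)$ requires $\gamma^N=O(1/T)$. Storing a point with that squared error requires only $\gamma^N=O(T^{-1/2})$, which is half as many tiles.

**Theorem 3 (Open-loop training).** *Suppose Assumptions 1–2 hold, the cells start at zero, $\|W^*\|_\infty\le\tau-\Delta/2$, and $\gamma(s-1)\ge28\kappa\sqrt{D/q}$. For every $T\ge1$, the variant of Section 3.3 can achieve*
$$\mathbb E\|\overline W_T-W^*\|^2\le C'\big(T^{-2/3}+(N+2)^{C'}\gamma^{2N}\big).$$
*With four-state tests its error floor is at most $C'\gamma^{2N}$. The constant $C'$ does not depend on $N$ or $T$.*

At $T=\gamma^{-2N}$ this gives $O(\gamma^{4N/3})$, which doubles the exponent in (2). Theorems 2 and 3 and Corollary 1 are proved in Appendix C.

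## 5 Conclusions and Limitations

Multi-tile training can reach the resolution of its finest tile, and we have determined the optimal error exponent at every sample budget.

The upper bounds concern new algorithms, so they do not decide whether (2) is tight for the algorithm of [1]. We measure cost in gradient evaluations. Our controllers process each weight at every step, which gives up the constant-time rank update. They assume exact reads and knowledge of $T,\sigma,\mu,L$. The constants are large, the dependence on $\kappa$ and $D$ is not claimed to be optimal, and we report no experiments.

The lower bound needs finitely many levels per cell and does not cover algorithms that pool memory across weights. Whether the factor $N^6$ can be removed at polynomial horizons remains open.

# Supplementary Materials

## A Useful Lemmas

### A.1 Proof of Lemma 1: Residual programming

Put $y_0=y$. For $n=0,\dots,N$, pulse cell $n$ toward $y_n$ until its value $w_n$ satisfies $|w_n-y_n|\le\Delta/2$. Then set $y_{n+1}=(y_n-w_n)/\gamma$.

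Suppose $|y_n|\le\tau$. Each of these pulses moves the cell by at least $q\Delta$, and none can jump over the target interval, which has length $\Delta$. Hence $\lceil s/q\rceil$ pulses suffice, and $|y_{n+1}|\le\Delta/(2\gamma)\le\tau$. Finally, $y-\sum_n\gamma^nw_n=\gamma^N(y_N-w_N)$. ∎

### A.2 Proof of Lemma 2: Sign tests

Divide the inputs by $\sigma+\theta$. The resulting inputs $Y_t$ have conditional variance at most 1, and the gap is $\varepsilon=1/a$. We treat the case of conditional means $m_t\ge\varepsilon$. The other case follows by reversing signs in the argument.

**Construction for (i).** The test keeps a running sum. It accepts an input only when the sum lies in a small moving window, and elsewhere it stores the sum coarsely.

Let $H$ be the least power of two with $H\ge2^{24}a$, and let $B$ be the least power of two with $B^2\ge16\log H$. Then $B\ge32$ and $B^4\le4096\log^2H\le H$. Fix a power of two $\ell_0\in[B^4,H]$. Put $K=\log(H/\ell_0)$ and, for $0\le k\le K$,
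$$\ell_k=2^k\ell_0,\qquad r_k=\ell_k/B^4,\qquad n_k=B^2r_k^2,\qquad\lambda_k=B^2r_k .$$

The sum is an integer $X$, initially 0. All rounding is unbiased random rounding between the two neighboring multiples. The test runs $R_0=B^6/32$ consecutive *calls* of level $K$, each with *window* $\mathbb Z$. A level-$k$ call with window $I$ lasts $n_08^k$ steps and acts as follows.

- If $k=0$, it *accepts* each input, that is, rounds it to an integer and adds it to $X$.
- If $k\ge1$, it has eight equal slots. For each slot the schedule draws a fresh $U$, uniform modulo $\ell_k$, which defines the *arc* $A=\{z:(z+U)\bmod\ell_k<\ell_{k-1}\}$. If $X\in A$, the slot runs a level-$(k-1)$ call with arc $A$ and window $I\cap A$. Otherwise the slot is idle and its inputs are ignored.

A call is *aborted* as soon as $X$ lies outside its window, and its remaining time is idle. Windows are nested, so its running descendants are aborted with it. Calls that end, on time or by abort, are closed from the lowest level up. Closing a call of level $k<K$ rounds $X$ to a multiple of $r_{k+1}$, which may abort further calls.

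If $|X|\ge H$ between inputs, the test freezes with answer $\operatorname{sign}X$. Otherwise it answers with the final sign of $X$, breaking a tie arbitrarily.

**States and length.** The schedule draws $U$ for every slot, used or not, so windows do not depend on the data. By downward induction, a level-$k$ window is $H$-periodic, and each period contains exactly one representative of each residue modulo $\ell_k$.

Between inputs it suffices to store $X$ and the lowest running level $k$. Then $X$ lies in the level-$k$ window, and it is a multiple of $r_k$ if $k\ge1$. Counting the two frozen answers, there are at most
$$2\ell_0+2KB^4+2\tag{5}$$
states. The length is $R_0n_08^K=H^3/(32\ell_0)$.

**The noise is small.** For the analysis, ignore freezing. Write $X=M+Q$, where $Q$ is the sum of $m_t$ over accepted inputs. Then $M$ is a martingale and $Q$ is nondecreasing.

Each slot of a running call starts a child with conditional probability $1/2$. Given the history at its start, a level-$k$ call therefore contains at most $4^{k-j}$ level-$j$ calls and $n_k$ accepted inputs in expectation. An accepted input adds variance at most $5/4$. Closing a level-$j$ descendant adds at most $r_{j+1}^2/4=n_j/B^2$. So the variance of $M$ accumulated in the call is at most
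$$(5/4+K/B^2)\,n_k\le2n_k.\tag{6}$$
Since $R_0n_K=H^2/32$, the martingale maximal inequality gives $\Pr(\max|M|\ge H)\le1/16$.

**The drift is large.** Halt the process when $Q$ first reaches $2H$, and count the calls then running as aborted. At most $2H/\varepsilon+1$ inputs are accepted. For the halted process define three expected counts of level-$k$ calls:

- $z_k$ counts those started;
- $b_k$ counts those aborted;
- $v_k$ counts those aborted because $X$ leaves their own arc.

A call that is not aborted begins all eight slots, so $4(z_k-b_k)\le z_{k-1}\le4z_k$. Also $n_0(z_0-b_0)\le2H/\varepsilon+1$. As $n_k=4n_{k-1}$, it follows that $n_kz_k\le n_Kz_K$ and
$$n_Kz_K\le2H/\varepsilon+1+\sum_{k=0}^Kn_kb_k .$$
Apart from the halt, a call is aborted only when $X$ leaves its arc or that of an ancestor. That ancestor is aborted at the same moment, so it accounts for at most one call on each level. Hence $b_k\le1+\sum_{j=k}^{K-1}v_j$, and
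$$n_Kz_K\le2H/\varepsilon+1+\tfrac43n_K+\tfrac43\sum_{j<K}n_jv_j.\tag{7}$$

When a level-$j$ call starts, the position of $X$ in its arc is uniform among $\ell_j$ positions. Leaving the arc requires one of three events.

- The position is among the first or last $2\lambda_j$. This has probability $4/B^2$.
- $M$ moves by at least $\lambda_j$ during the call. By (6), this has probability at most $2n_j/\lambda_j^2=2/B^2$.
- $Q$ grows by at least $\lambda_j$ during the call. This happens in at most $2H/\lambda_j+1$ calls.

Thus $v_j\le6z_j/B^2+2H/\lambda_j+1$. Substitute this in (7), using $\sum_{j<K}n_j/\lambda_j=\sum_{j<K}r_j\le H/B^4$ and $1\le n_K=H^2/B^6$. We get
$$n_Kz_K\le\frac{8K}{B^2}\,n_Kz_K+\frac{2H}\varepsilon+\frac{3H^2}{B^4}.$$
Since $8K/B^2\le1/2$, $\varepsilon H\ge2^{24}$ and $B^4\ge2^{20}$, this gives $n_Kz_K\le2^{-17}H^2$.

If $Q$ never reaches $2H$, all $R_0$ top-level calls start. That event therefore has probability at most $z_K/R_0\le2^{-12}$. Outside it and the event $\max|M|\ge H$, the unhalted $X$ always exceeds $-H$ and ends above $H$. The test thus errs with probability less than $1/4$.

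**Amplification.** Take the majority of $m=O(l)$ runs, using a counter with $m+1$ values. By the Azuma–Hoeffding inequality, the error is at most $e^{-m/8}\le\eta$. Let $\ell_0$ be the largest power of two not exceeding $\min\{H,\,w/(4(m+1))\}$. The hypothesis on $w$ ensures that $\ell_0\ge B^4$ and that (5) is at most $w/(m+1)$. The total length is $mH^3/(32\ell_0)\le C(la^2+l^2a^3/w)$. This proves (i).

**Proof of (ii).** Clip $Y_t$ to $[-G,G]$, where $G=\varepsilon+1/\varepsilon$, and round it without bias to $\pm G$. With $Z=Y_t-m_t$, the clipped value is at least
$$\varepsilon+Z-(Z-1/\varepsilon)_+\ge\varepsilon+Z-\varepsilon Z^2/4 .$$
The resulting sign is therefore $+$ with conditional probability at least $\pi=\frac12+\frac{3\varepsilon}{8G}$.

Read $2m$ blocks of length $r$, where $m=\lceil\pi^{-r}\ln(2/\eta)\rceil$. Look for all $+$ in odd blocks and all $-$ in even blocks, and answer with the first run found. Four states suffice: run intact, run broken, and the two answers. The error is at most $(1-\pi^r)^m+m(1-\pi)^r$. The first term is at most $\eta/2$, and the second tends to zero as $r\to\infty$. ∎

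### A.3 Proof of Lemma 3: Descent with inexact pulses

Put $g=L\delta p$, $e=g-\nabla f(x)$, $u=x-W^*$ and $\alpha=\bar q/(4\kappa)$. Smoothness, Young's inequality and $Ld_i\le|g_i|$ give
$$\varphi(x^+)-\varphi(x)\le-\sum_i|g_i|d_i+\frac{3L}4\|d\|^2+\frac{\|e\|^2}L\le-\frac14\sum_i|g_i|d_i+\frac{\|e\|^2}L .$$
By (4), $\frac14|g_i|d_i$ is at least $\alpha g_i^2/\mu$ or at least $\frac14(g_iu_i)_+$. In both cases it is at least $\alpha g_iu_i-\alpha\mu u_i^2/4$. Strong convexity and Young's inequality give
$$\langle g,u\rangle\ge\varphi(x)+\frac\mu4\|u\|^2-\frac{\|e\|^2}\mu .$$
Together these yield $\varphi(x^+)\le(1-\alpha)\varphi(x)+\frac5{4L}\|e\|^2$. Finally, $\|e\|^2\le9DL^2\delta^2$. ∎

## B Proof of Theorem 1: Lower Bound

### B.1 Moving mass

A *split* takes some probability mass located at a point $y_0$ and redistributes it within $[y_0-\varepsilon,y_0+\varepsilon]$, preserving its mean. A *merge* replaces a random variable by a conditional expectation of it. The next lemma is the comparison of spread and second moment from [15], written so as to allow merges.

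**Lemma 4.** *If the law of $P$ is obtained from the point mass at 0 by $n$ splits and any number of merges, then $\mathbb E|P|\le3\varepsilon n^{1/3}$.*

*Proof.* For the current law, let $u(y)=\mathbb E|P-y|$. We maintain a majorant $V\ge u$, starting from $V(y)=|y|$. A merge can only decrease $u$, and we leave $V$ unchanged. At a split, we replace $V$ by its chord on $[y_0-\varepsilon,y_0+\varepsilon]$. The new $u$ is convex and is unchanged outside the open interval, so $V\ge u$ still holds. Throughout, $V$ is convex, 1-Lipschitz, at least $|y|$, and equal to $|y|$ outside a compact set.

Let $\mathcal A=\int(V-|y|)\,dy$ and $\mathcal E=\int(1-V'^2)\,dy$. Both start at zero. Suppose a chord step adds the function $d$ to $V$. The slope of the chord is the average of $V'$ on the interval, so $\mathcal E$ increases by $\int d'^2$. Meanwhile $\mathcal A$ increases by
$$\int d=-\int(y-y_0)\,d'\le\Big(\tfrac23\varepsilon^3\int d'^2\Big)^{1/2}.$$
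Summing over splits and applying Cauchy–Schwarz gives $\mathcal A^2\le\frac23\varepsilon^3n\,\mathcal E$.

On the other hand, $\mathcal A\ge\int(V(0)-2|y|)_+\,dy=V(0)^2/2$, and
$$\mathcal E\le2\int_0^\infty(1-V')+2\int_{-\infty}^0(1+V')=4V(0).$$
Hence $V(0)^3\le\frac{32}3\varepsilon^3n$. Since $\mathbb E|P|\le V(0)$, the claim follows. ∎

### B.2 Main proof

We use separable objectives, with independent instances and independent noise in the $D$ coordinates. Condition on the shared schedule. Each coordinate is then a randomized machine with $S=s^{N+1}$ states, whose state $M_t$ determines its query $z_t(M_t)$. It suffices to bound the average error for $D=1$.

**The resolution term.** Take $f(z)=\frac\mu2(z-b)^2$, with $b$ uniform on $[-\tau,\tau]$. There are at most $S$ possible outputs. With probability at least $1/2$, the point $b$ is at distance at least $h_*/4$ from all of them. The error is therefore at least $h_*^2/32$.

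**The hard family.** Now let $\sigma>0$ and $0<\delta\le\tau$. Choose $\lfloor\tau/\delta\rfloor\ge\tau/(2\delta)$ disjoint intervals $(b-\delta,b+\delta)$ in $[-\tau,\tau]$. Draw a center $b$ and a sign $v$ independently and uniformly, and define
$$f'(z)=2\mu(z-b)-v\mu\,(\delta-|z-b|)_+ .$$
The slopes of $f'$ lie in $[\mu,3\mu]$, and $W^*=b+v\delta/3$. The stochastic gradient is $f'(z)+\xi$, where $\xi$ has density proportional to $e^{-\sqrt2|\xi|/\sigma}$ and hence variance $\sigma^2$.

**The posterior.** Fix $b$. Put $P_t=\mathbb E[v\mid M_t]$ and $P_t'=\mathbb E[v\mid M_t,g_t]$. Then
$$P_0=0,\qquad\mathbb E[P_t'\mid M_t]=P_t,\qquad P_{t+1}=\mathbb E[P_t'\mid M_{t+1}].$$
The last identity holds because $M_{t+1}$ is conditionally independent of $v$ given $(M_t,g_t)$.

One gradient changes the log-odds of $v$ by at most $2\sqrt2\delta/\nu$. The posterior mean is the hyperbolic tangent of half the log-odds, so
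$$|P_t'-P_t|\le\varepsilon:=\sqrt2\,\delta/\nu .$$
In particular $\mathbb EP_T^2\le T\varepsilon^2$.

If the query lies outside $(b-\delta,b+\delta)$, then $P_t'=P_t$. Let $n_b$ count the pairs of a time $t<T$ and a state whose query lies inside this interval. The law of $P_T$ arises from at most $n_b$ splits, together with merges. The intervals are disjoint, so $\sum_bn_b\le ST$, and the average of $n_b$ is at most $2ST\delta/\tau=4T\delta/h_*$. Averaging over $b$, Lemma 4 and concavity give
$$\mathbb E|P_T|\le\min\big\{\varepsilon\sqrt T,\ 3\varepsilon(4T\delta/h_*)^{1/3}\big\}.$$
The right side is at most $1/2$ for
$$\delta=\min\Big\{\tau,\ \max\Big\{\frac\nu{3\sqrt T},\ \frac18\Big(\frac{h_*\nu^3}T\Big)^{1/4}\Big\}\Big\}.$$
Any function of $(b,M_T)$ then estimates $W^*$ with mean squared error at least $\frac{\delta^2}9\mathbb E(1-P_T^2)\ge\delta^2/18$. Taking the larger of this bound and the resolution term proves the theorem. ∎

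## C Proofs of Theorems 2 and 3 and Corollary 1

### C.1 One stage

Say that a test *fails* if $|\partial_if(x)-m\theta|\ge2\theta$ and its answer is not the sign of this difference. By (3), the conditional mean of $g_{t,i}$ is always within $\theta$ of $\partial_if(x)$. Each test therefore fails with conditional probability at most its error $\eta$.

Put $\Phi(\delta)=96\kappa LD\delta^2/\bar q$.

**Lemma 5.** *Suppose a stage starts with $\varphi(x)\le\Phi(\rho\delta)$, none of its tests fails, and its moves satisfy (4). Then it ends with*
$$\varphi(x)\le\Phi(\delta),\qquad\|x-W^*\|\le14\kappa\sqrt{D/\bar q}\;\delta .$$

*Proof.* While $\varphi(x)\le\Phi(\rho\delta)$, we have $\|\nabla f(x)\|\le\sqrt{2L\varphi(x)}\le\Gamma\theta$. The number $\partial_if(x)/\theta$ thus starts in the search interval, and it stays within distance 2 of that interval as it is halved. The final interval has length 1, so $|\theta p_i-\partial_if(x)|\le3\theta$.

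With $\alpha=\bar q/(4\kappa)$, Lemma 3 now gives $\varphi(x^+)\le(1-\alpha)\varphi(x)+\alpha\Phi(\delta)/2$. This preserves the bound $\varphi\le\Phi(\rho\delta)$. Since $(1-\alpha)^R\rho^2\le1/2$, after $R$ rounds we have $\varphi\le\Phi(\delta)$. The distance bound follows from $\|x-W^*\|^2\le2\varphi(x)/\mu$. ∎

### C.2 Proof of Theorem 2

Here $(\rho,\bar q)=(2,1)$. In stage $j$, use tests whose number of states and error are
$$w_j=\Big\lfloor\frac{\delta_j}{8\Gamma\sqrt D\,h}\Big\rfloor,\qquad\eta_j=\frac{8^{j-J}}{DR^3\Gamma^2\log(2\Gamma)} .$$
Then $\omega=2\Gamma w_j$ meets the requirement of Section 3.1. We choose $J$ below so that these tests exist.

**Error.** A clipped move either has its full length or reaches the boundary of $[-\tau,\tau]$. Hence (4) holds by Assumption 3. Also $\varphi(0)\le LD\tau^2/2\le\Phi(2\delta_1)$. If no test fails, Lemma 5 applies to every stage, and finally $\|x-W^*\|\le14\kappa\sqrt D\,\delta_J$.

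Stage $j$ contains $DR\log(2\Gamma)$ tests, so it contains a failure with probability at most $8^{j-J}/(R\Gamma)^2$. Suppose the first failure occurs in stage $j$. That stage starts within $28\kappa\sqrt D\,\delta_j$ of $W^*$, and all moves from then on have total length at most $2R\Gamma\sqrt D\,\delta_j$. Since $28\kappa\le R\Gamma$, the final distance is at most $3R\Gamma\sqrt D\,\delta_j$. Failures thus contribute at most
$$\sum_j9D\delta_j^2\,8^{j-J}\le18D\delta_J^2$$
to $\mathbb E\|x-W^*\|^2$. With (3), we obtain after the last stage
$$\mathbb E\|\overline W-W^*\|^2\le C\kappa^2D\,\delta_J^2.\tag{8}$$

**Choice of the last stage.** Put $h_1=\sqrt\kappa Dh$ and $\sigma_1=\sigma/L=\nu/\kappa$. For a large absolute constant $C_1$, let
$$\delta_*=C_1\max\Big\{\Lambda\sigma_1\sqrt{\frac\kappa T},\ \Big(\frac{\kappa\Lambda^3h_1\sigma_1^3}T\Big)^{1/4},\ \Lambda h_1\log^3\Big(2+\frac\nu h\Big)\Big\}.$$
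If $\delta_*>\tau/2$, program $x=0$ and stop. The error is then at most $4D\tau^2\le16D\delta_*^2$. Otherwise, choose $J\ge1$ with $\delta_*\le\delta_J<2\delta_*$. Note that $J\le\log(\tau/h)$.

**Number of gradients.** In stage $j$, the parameters of Lemma 2 satisfy
$$l_j\le C\Lambda(1+J-j),\qquad a_j=1+\sigma_1/\delta_j\le1+\nu/h,\qquad w_j\ge c\,2^{J-j}\delta_J/h_1 .$$
For large $C_1$, the third entry of $\delta_*$ ensures the hypothesis of Lemma 2(i), and in particular $l_j\le w_j$. The total number of gradient evaluations is at most
$$CR\log(2\Gamma)\sum_{j=1}^J\Big(l_ja_j^2+\frac{l_j^2a_j^3}{w_j}\Big)\le C\kappa\Lambda^2\Big(J^2+\frac{\sigma_1^2}{\delta_J^2}+\frac{\Lambda h_1\sigma_1^3}{\delta_J^4}\Big).$$
The first term is at most $T/3$ by the hypothesis on $T$. The other two are each at most $T/3$ by the first two entries of $\delta_*$.

In both cases the error is at most $C\kappa^2D\delta_*^2$. Substituting $\delta_*$ and using $h_1\le\hat h$ and $\kappa h_1^2=\hat h^2$ gives the stated bound. ∎

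### C.3 Proof of Corollary 1

For (i), use the tests of Lemma 2(ii) with the same errors $\eta_j$, and take $\delta_*=32\Gamma\sqrt D\,h\le C\sqrt\kappa Dh$. Then $w_j\ge4$ in every stage, and the algorithm stops after finitely many steps. The argument for (8), including the case $\delta_*>\tau/2$, bounds the error by $C\kappa^2D\delta_*^2\le C(\kappa D)^3h^2$.

For (ii), we have $h=h_*=\Theta(\gamma^N)$, and the condition on $T$ holds for large $N$. The three terms of Theorem 1 have orders $\gamma^{\beta N}$, $\gamma^{(1+\beta)N/2}$ and $\gamma^{2N}$. Theorem 2 has the same terms, with the last multiplied by $O(N^6)$. For $\beta<3$, that product is dominated by the middle term. The claim about the infimum follows from (i) and Theorem 1. ∎

### C.4 Proof of Theorem 3

In this proof, implied constants may depend on everything except $N$, $T$ and the index $n$ of the last stage. Tiles $n+1,\dots,N-k$ remain at zero. The last $k$ tiles give
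$$\|\overline W-x\|\le\sqrt D\,\tau\gamma^{N-k+1}/(1-\gamma).$$
So (3) holds in every stage if $n\le N-k-k_0$, for a suitable constant $k_0$.

Suppose no test fails. We claim that stage $m$ starts with
$$\varphi(x)\le\Phi(s\gamma^m\Delta),\qquad\|x-W^*\|_\infty\le\gamma^m(\tau-\Delta/2).\tag{9}$$
For $m=0$ this follows from the hypotheses, since $x=0$ and $s\Delta=2\tau$.

Assume (9) for some $m$. Tile $m$ starts at zero, so whenever $x_i<W_i^*$ during the stage, its $i$-th cell is below $\tau-\Delta/2$. A positive pulse then raises $x_i$ by at least $q\gamma^m\Delta$. The mirror statement holds for negative pulses. Hence (4) holds with $\bar q=q$. By Lemma 5, the stage ends with $\varphi(x)\le\Phi(\gamma^m\Delta)\le\Phi(s\gamma^{m+1}\Delta)$ and
$$\|x-W^*\|\le14\kappa\sqrt{D/q}\,\gamma^m\Delta\le\gamma^{m+1}(s-1)\Delta/2=\gamma^{m+1}(\tau-\Delta/2).$$
This proves (9) for $m+1$. The final squared error without failures is therefore $O(\gamma^{2n})$.

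There are $O(n+1)$ tests. Give each the error $\gamma^{2n}/(2n+2)$, so that some test fails with probability $O(\gamma^{2n})$. The composite weight is bounded, so the mean squared error is also $O(\gamma^{2n})$.

In Lemma 2(i), both $l$ and $\log(2a)$ are $O(n+1)$. We may take $w=\Theta((n+1)^4)$, which gives $k=O(\log(n+2))$. The number of gradient evaluations is
$$O\Big(\sum_{m\le n}\big((n+1)\gamma^{-2m}+\gamma^{-3m}\big)\Big)=O(\gamma^{-3n}).$$
For a large constant $C''$, choose the largest $n\ge0$ with $n\le N-C''\log(N+2)$ and $C''\gamma^{-3n}\le T$. This gives the first bound. If there is no such $n$, then $N$ or $T$ is bounded by a constant, and sending no pulses suffices.

With four-state tests, $k=O(1)$. We can then take $n=N-O(1)$, which gives the floor $O(\gamma^{2N})$. ∎
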